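# Lower Complexity Bounds for Block-Coordinate Methods with Full Gradient Information and Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the minimization of a convex function with $L$-Lipschitz gradient plus a separable convex function, in $n$ variables under $m$ linear equality constraints, when each iteration may move at most $\ell>m$ coordinates. Tseng and Yun proved an $O(n^2/\epsilon)$ iteration bound for their block-coordinate gradient descent method and asked whether it can be sharpened. We find the limit of such improvements over all deterministic methods that preserve the equality constraints, even if they see the entire gradient, have unlimited memory, and search a line at every iteration. For the worst constraint matrix, reaching $\epsilon$-optimality from distance $R$ takes
$$\Theta\left(\frac{n-m}{\ell-m}\sqrt{\frac{LR^2}{\epsilon}}\right)$$
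iterations, provided $(\ell-m)/(n-m)$ and $\epsilon/(LR^2)$ are below an absolute constant and $\sqrt{LR^2/\epsilon}\le (n-m)/\ln(n-m)$. In the same range, two-coordinate methods started at the center of a unit cube, under any one equality constraint, need $\Theta(n^{3/2}\sqrt{L/\epsilon})$ iterations. The hard functions are not quadratic. For randomized methods that evaluate one point per iteration, we prove a weaker lower bound, with exponent $1/3$ in place of $1/2$, when $LR^2/\epsilon\le(n-m)/\ln(n-m)$.

## 1 Introduction

This paper concerns the problem
$$\min_x\ F(x)\stackrel{\rm def}{=}f(x)+Q(x),\qquad Q(x)\stackrel{\rm def}{=}\begin{cases}P(x)&\text{if }Ax=b;\\ \infty&\text{else,}\end{cases}\tag{1}$$
where $A\in\Re^{m\times n}$ has rank $m$, and $P(x)=\sum_jP_j(x_j)$ with each $P_j$ proper, convex and lower semicontinuous. The function $f:\Re^n\to\Re$ is convex and satisfies
$$\|\nabla f(x)-\nabla f(x')\|\le L\|x-x'\|\qquad\forall x,x'.\tag{2}$$
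We assume that the solution set $\bar X$ is nonempty. For a starting point $x^0\in{\rm dom}\,Q$, let
$$r^0=\sup\{{\rm dist}(x,\bar X)^2\mid F(x)\le F(x^0)\}.$$

Tseng and Yun [26] solve (1) by a block-coordinate gradient descent (CGD) method. Each iteration reads all of $\nabla f$, selects at most $\ell$ coordinates by a Gauss-Southwell-$q$ rule, and searches along a feasible direction supported on them. Apart from a logarithmic term, their iteration bound is $O((n-\ell+1)L_\ell r^0/\epsilon)$, where $L_\ell\le L$ is the Lipschitz constant for changes of $\ell$ coordinates. Among their closing questions is whether this can be sharpened. Sharper analyses of greedy rules for $m=1$ have since been given by Ramesh et al. [22].

To see how far one can go, we need a lower bound for methods that read the whole gradient but move few coordinates. The classical bounds [11, 19], and their recent refinement to all dimensions [20], do not contain the block size. The lower bounds for coordinate methods that we know treat a particular method [23, 24], limit the gradient information [1, 15], or assume oblivious or linear-span updates [3, 16]. Quadratic examples cannot give more than $n-m$ iterations here. Indeed, the null space of $A$ has a basis of vectors with at most $m+1$ nonzeros, and one gradient along each of them, together with $\nabla f(x^0)$, determines a quadratic on the feasible set up to a constant.

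We obtain three results, in which $N=n-m$. First, for small $\epsilon/(LR^2)$ and small $s/N$, every deterministic method with line searches needs
$$\Omega\left(\frac Ns\min\left\{\sqrt{\frac{LR^2}{\epsilon}},\ \frac N{\ln N}\right\}\right)\tag{3}$$
iterations on some problem with $r^0\le R^2$; see Theorem 5.1. Here $s=\ell$ for every $A$ with $m\le n/2$, and $s=\ell-m$ for suitable $A$. Thus the cost of moving all coordinates multiplies the classical gradient complexity, and for fixed $\ell$ the bound reaches $n^2/\ln n$. Since $L_\ell\le L$, this also limits bounds stated in terms of $L_\ell$. Second, for randomized methods that evaluate one point per iteration, (3) holds with the minimum replaced by $\min\{LR^2/\epsilon,N/\ln N\}^{1/3}$; see Theorem 6.1. Third, when $s=\ell-m$ and the first term is the minimum, (3) is attained for every $A$ and every separable $P$; see Theorem 7.1.

Several ingredients are borrowed. We start from Nemirovski's staggered maximum of linear functions [18] and smooth it locally as in [11], using a Lasry-Lions regularization [14]. Informative points are confined near a subspace by a barrier, as in Marsden et al. [17] and in the spirit of the wall of Bubeck et al. [6]. Blanchard et al. [5] combine such a barrier with adaptively chosen vectors. These ideas lead to the exponent $1/3$, which corresponds to the ball-oracle bound of Carmon et al. [7]. The new step, which gives the exponent $1/2$, is to bend each linear piece so that it is *constant on everything reachable by about $N/s$ block moves* from a chosen point. The bent pieces are not convex, but one quadratic term convexifies all of them. The bending uses a Lipschitz decoder obtained by Kirszbraun extension, a device known in approximation theory [8].

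Throughout, $\|\cdot\|$ is the Euclidean norm, $^T$ denotes transpose, and $\Pi_U$ is the orthogonal projection onto a subspace $U$. We write $Z={\rm Null}(A)$, so that $\dim Z=N$, and $Z(\mathcal J)=\{d\in Z\mid d_j=0\ \forall j\notin\mathcal J\}$. We fix $m<\ell\le n$ and let $\Sigma_K$ be the set of sums of $K$ vectors of $Z$, each having at most $\ell$ nonzeros. Thus $\Sigma_K-\Sigma_K=\Sigma_{2K}$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

## 2 Block-Coordinate Methods

In this section we define the methods to which our bounds apply. The integer $p\ge0$ is the dimension of the set that may be searched in one iteration.

> **$(\ell,p)$-method:** Set $S^0=\{x^0\}$ and receive $f(x^0)$, $\nabla f(x^0)$. For $i=1,\dots,k$:
>
> 1. Choose an index $\pi(i)<i$, a point $z^i\in S^{\pi(i)}$, and a block $\mathcal J^i$ with $|\mathcal J^i|\le\ell$.
> 2. Choose a nonempty affine set $S^i\subseteq z^i+Z(\mathcal J^i)$ of dimension at most $p$.
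> 3. Receive $f$ and $\nabla f$ at every point of $S^i$.
>
> Output any point $x^{\rm out}$ with $Ax^{\rm out}=b$.

The choices may depend in any way on $A,b,P$, the problem parameters, and all information received. A randomized method may also use a random seed, and its choices are assumed measurable. The output need not have been visited. It is *$\epsilon$-optimal* if $F(x^{\rm out})-\min F\le\epsilon$.

The case $p=0$ allows one evaluation per iteration. The CGD method with blocks of size at most $\ell$ is an $(\ell,1)$-method, for any block rule, stepsize rule and scaling matrices computed from the information received. Decomposition methods that minimize exactly over a block are covered by taking $S^i=z^i+Z(\mathcal J^i)$.

Our lower bounds hold under either of the following conditions, each of which defines a number $s$.

**C1** $m\le n/2$, $A$ is arbitrary, and $s=\ell$.

**C2** $A=\bar A\,{\rm diag}(\tau^{-1},\dots,\tau^{-n})$ and $s=\ell-m$. Here every $m$ columns of $\bar A$ are linearly independent, and $\tau>0$ is sufficiently small, depending on $\bar A$ and $\ell$.

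A Vandermonde matrix can serve as $\bar A$ for any $m$ and $n$. In both cases $\dim Z(\mathcal J)\le s$ when $|\mathcal J|\le\ell$, so we may assume $p\le s$.

## 3 Properties of block directions

In this section we find a large subspace $V\subseteq Z$ that makes a large angle with every sum of about $N/s$ block directions. We begin with a standard random subspace estimate, of the kind originating with Kashin [12].

**Lemma 3.1** *There is an absolute constant $c_0\in(0,1/128]$ with the following property. If $N\ge1/c_0$ and $\mathcal I\subseteq\{1,\dots,n\}$ has at most $2N$ elements, then some subspace $V\subseteq Z$ of dimension $\lfloor N/64\rfloor$ satisfies $\|\Pi_Vd\|\le\|d\|/2$ for every $d\in\Re^n$ supported on at most $2c_0N$ indices of $\mathcal I$.*

**Proof.** Draw $V$ uniformly among the subspaces of $Z$ of dimension $\nu=\lfloor N/64\rfloor\ge N/128$. By [9, Lemma 2.2], a fixed unit vector $d\in Z$ has $\|\Pi_Vd\|^2\ge4\nu/N$ with probability at most $e^{\nu(\ln4-3)/2}\le e^{-N/160}$. Since $\Pi_V=\Pi_V\Pi_Z$, a fixed unit vector $d\in\Re^n$ has $\|\Pi_Vd\|>1/4$ with at most this probability.

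There are at most $(e/c_0)^{2c_0N}$ allowed supports. For each, take a $1/2$-net of the unit vectors with that support, having at most $5^{2c_0N}$ points. For small $c_0$ we have $(5e/c_0)^{2c_0N}<e^{N/160}$, so some $V$ satisfies $\|\Pi_Vd\|\le1/4$ at all net points. The norm of a linear map is at most twice its maximum over a $1/2$-net. ∎

The next proposition is where the constraints enter. Under C2, a move of $\ell$ coordinates behaves like a move of only $\ell-m$, even after many moves are added together.

**Proposition 3.1** *Suppose C1 or C2 holds and $K\stackrel{\rm def}{=}\lfloor c_0N/s\rfloor\ge1$. Then there is an orthogonal decomposition $Z=V\oplus W$, with $\dim V=\lfloor N/64\rfloor$, such that*
$$\|\Pi_Vd\|\le\|\Pi_Wd\|\qquad\forall d\in\Sigma_{2K}.\tag{4}$$

**Proof.** It suffices to obtain $\|\Pi_Vd\|\le\|d\|/\sqrt2$. Under C1 we have $n\le2N$, and each $d\in\Sigma_{2K}$ has at most $2K\ell\le2c_0N$ nonzeros. So Lemma 3.1 applies with $\mathcal I=\{1,\dots,n\}$.

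Under C2, let $D={\rm diag}(\tau,\dots,\tau^n)$. The set $\Sigma_{2K}$ for $\bar A$ is a finite union of subspaces $E$, each of dimension at most $2K(\ell-m)\le2c_0N$. The set $\Sigma_{2K}$ for $A$ is the union of the subspaces $DE$.

Take the reduced echelon basis $\{v^i\}_{i\in\mathcal I_E}$ of $E$. Thus $v^i_i=1$, and $v^i_j=0$ when $j<i$ or $j\in\mathcal I_E\setminus\{i\}$. The last $m$ columns of $\bar A$ are independent, so $\mathcal I_E\subseteq\{1,\dots,N\}$. Every $d\in DE$ equals $\sum_{i\in\mathcal I_E}d_i\,\tau^{-i}Dv^i$, and $\tau^{-i}Dv^i$ tends to the $i$th unit vector as $\tau\to0$.

Let $d'$ agree with $d$ on $\mathcal I_E$ and vanish elsewhere. Since there are finitely many $E$, for all sufficiently small $\tau$ we have $\|d-d'\|\le\|d\|/5$ for every $E$ and every $d\in DE$. For such $\tau$, Lemma 3.1 with $\mathcal I=\{1,\dots,N\}$ gives
$$\|\Pi_Vd\|\le\|d'\|/2+\|d\|/5\le0.7\|d\|\le\|d\|/\sqrt2.\qquad∎$$

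From now on $K,V,W$ are as in Proposition 3.1. We write $x\in Z$ as $x=(y,w)$, with $y=\Pi_Vx$ and $w=\Pi_Wx$. The following lemma is needed only when $P$ is the indicator function of a cube.

**Lemma 3.2** *Under C1, there is a subspace $U\subseteq V$ of dimension $\lfloor N/128\rfloor$ such that every $v\in U$ equals $\Pi_Ux$ for some $x\in V$ with $\|x\|_\infty=O(\|v\|/\sqrt n)$.*

**Proof.** Let $\nu=\dim V\ge n/256$ and $\mathcal B=V\cap[-1/2,1/2]^n$, and let $\mathcal B^\circ$ be the polar of $\mathcal B$ in $V$. Let $\kappa\le(2\pi e/\nu)^{\nu/2}$ be the volume of the unit ball of $V$. Vaaler's theorem [27] states that ${\rm vol}(\mathcal B)\ge1$. The Blaschke-Santaló inequality [21] states that ${\rm vol}(\mathcal B)\,{\rm vol}(\mathcal B^\circ)\le\kappa^2$. Also, $\mathcal B^\circ$ contains the ball $\mathcal D$ of radius $2/\sqrt n$. Hence
$$\eta\stackrel{\rm def}{=}({\rm vol}\,\mathcal B^\circ/{\rm vol}\,\mathcal D)^{1/\nu}\le\kappa^{1/\nu}\sqrt n/2=O(1).$$
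The volume ratio theorem [21, Theorem 6.1] gives a subspace $U$ of dimension $\lfloor\nu/2\rfloor$ with $\mathcal B^\circ\cap U\subseteq(4\pi\eta)^2\mathcal D$. Taking polars in $U$ shows that $\Pi_U\mathcal B$ contains a centered ball of radius $\Omega(\sqrt n)$. ∎

The last lemma of this section groups the sets searched by a method, even though it may return to old points.

**Lemma 3.3** *Each set $S^i$ can be assigned to a cluster as soon as it is chosen, so that the following hold.*

*(a) If $a$ is any point of the first set in a cluster, then every set in that cluster lies in $a+\Sigma_K$.*

*(b) The sets $S^0,\dots,S^k$ occupy at most $1+2k/K$ clusters.*

**Proof.** Consider the tree with root $0$ and edges $(i,\pi(i))$. Call $0$ a center. Assign $i$ to an existing center at tree distance at most $K-1$ if there is one, and otherwise make $i$ a new center.

Each point of $S^i$ differs from a point of $S^{\pi(i)}$ by an element of $\Sigma_1$, and so do any two points of the same set. Passing through the nearest common ancestor shows that $S^i-S^j\subseteq\Sigma_K$ when $i$ and $j$ are at distance at most $K-1$. This proves (a).

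Centers are at mutual distance at least $K$. To each center other than $0$, attach itself and its nearest $\lfloor(K-1)/2\rfloor$ ancestors. These are disjoint subsets of $\{1,\dots,k\}$, each of size at least $K/2$. This proves (b). ∎

## 4 Convexification and smoothing

In this section we turn a nonconvex Lipschitz function into a smooth convex one by a local operation. Call $\phi:Z\to\Re$ *admissible* if it is convex in $y$ for each $w$ and is 1-Lipschitz in each of $y$ and $w$. Finite maxima of admissible functions are admissible. For admissible $\phi\ge1$, define
$$\phi^\uparrow(y,w)=\sup_{\xi\in W}\left\{\phi(y,\xi)-\tfrac12\|\xi-w\|^2\right\},\qquad\tilde\phi(x)=\inf_{x'\in Z}\left\{\phi^\uparrow(x')+\|x'-x\|^2\right\}.$$
With $\alpha(x)=\tilde\phi(x)+\|w\|^2$ and $\omega(x)=2\|w\|^2$, let
$$g[\phi]\stackrel{\rm def}{=}\min_{t\ge\alpha}\left\{t+\frac{\omega^2}t\right\}=\begin{cases}\alpha+\omega^2/\alpha&\text{if }\omega\le\alpha;\\2\omega&\text{else.}\end{cases}\tag{5}$$
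Part (c) of the following lemma says when a piece can be added to $\phi$ without being noticed at $x$. It will be used for both lower bounds.

**Lemma 4.1** *For any admissible $\phi\ge1$, the following results hold.*

*(a) $g[\phi]$ is convex and has a 72-Lipschitz gradient.*

*(b) $g[\phi](x)\ge\phi(x)+\|w\|^2-1/2$ for $x\in Z$, and $g[\phi](x)\le\phi(x)+1/2$ for $x\in V$.*

*(c) If $\chi$ is admissible and*
$$\chi(x)\le\max\{\phi(x),\|w\|^2\}-13,\tag{6}$$
*then $g[\max\{\phi,\chi\}]=g[\phi]$ on a neighborhood of $x$.*

**Proof.** Both $\phi$ and $\phi^\uparrow$ are $\sqrt2$-Lipschitz. The Lipschitz bounds give $\phi\le\phi^\uparrow\le\phi+1/2$ and $\phi^\uparrow-1/2\le\tilde\phi\le\phi^\uparrow$. Hence $|\tilde\phi-\phi|\le1/2$, and in particular $\alpha>0$. Since $g[\phi]\ge\alpha$, with equality on $V$, this proves (b).

(a) The function
$$G(y,w)=\phi^\uparrow(y,w)+\tfrac12\|w\|^2=\sup_{\xi\in W}\left\{\phi(y,\xi)+\xi^Tw-\tfrac12\|\xi\|^2\right\}$$
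is convex. Expanding squares gives
$$\alpha(y,w)=\inf_{y',w'}\left\{G(y',w')+\|y'-y\|^2+\tfrac12\|w'-2w\|^2\right\}.$$
So $\alpha$ is convex, being a partial infimum of a jointly convex function. Also $\alpha-2\|\cdot\|^2$ is concave, being an infimum of concave functions. Therefore $\alpha$ has a 4-Lipschitz gradient. So does $\omega$. As both are nonnegative, $\|\nabla\alpha\|^2\le8\alpha$ and $\|\nabla\omega\|^2\le8\omega$.

The minimum in (5) is convex and nondecreasing in $(\alpha,\omega)\in(0,\infty)\times[0,\infty)$, so $g=g[\phi]$ is convex. With $\sigma=\min\{1,\omega/\alpha\}$, we have
$$\nabla g=(1-\sigma^2)\nabla\alpha+2\sigma\nabla\omega.$$
This map is locally Lipschitz, and almost everywhere
$$\nabla^2g=(1-\sigma^2)\nabla^2\alpha+2\sigma\nabla^2\omega+2(\nabla\omega-\sigma\nabla\alpha)\nabla\sigma^T.$$
The first two terms together have norm at most $8$. Where $\sigma=1$, the gradient $\nabla\sigma$ vanishes if it exists. Where $\sigma<1$, it equals $(\nabla\omega-\sigma\nabla\alpha)/\alpha$, so the last term has norm at most $2(2\sqrt{8\alpha})^2/\alpha=64$. This proves (a).

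(c) The supremum defining $\phi^\uparrow$ can be restricted to $\|\xi-w\|\le2$, and the infimum defining $\tilde\phi$ to $\|x'-x\|\le\sqrt2$. Thus $g[\phi]$ near $x$ is determined by $\phi$ on the ball of radius $4>2+\sqrt2$ around $x$. If $\chi(x)\le\phi(x)-12$, then $\chi\le\phi$ on this ball because $8\sqrt2<12$, and the claim follows.

Otherwise $\phi(x)<\chi(x)+12$, and (6) forces $\chi(x)\le\|w\|^2-13$. Then $\phi$ and $\max\{\phi,\chi\}$ are both below $\|w\|^2-1$ at $x$. For both functions we get $\alpha<\omega$ near $x$, where (5) equals $4\|w\|^2$. ∎

## 5 Complexity analysis when the method is deterministic

In this section we prove the main lower bound. The hard function receives one new piece for each cluster. The method may already have visited far more than $n$ points, so the direction of a new piece cannot be made orthogonal to all of them. The following lemma supplies a substitute.

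We use the Sudakov-Fernique inequality [2, Theorem 2.2.3]: if Gaussian vectors $X,Y$ have equal means and ${\rm Var}(X_i-X_j)\le{\rm Var}(Y_i-Y_j)$ for all $i,j$, then $\mathbb E\max_iX_i\le\mathbb E\max_iY_i$.

**Lemma 5.1** *Let $T\ge1$ and let $\psi:W\to V$ be 1-Lipschitz. Consider at most $T$ nonempty sets $\mathcal C_j\subseteq Z$ with $\mathcal C_j-\mathcal C_j\subseteq\Sigma_{2K}$. Suppose each is a union of affine sets of dimension at most $p$, with at most $M\ge1$ affine sets in total. Put $\Lambda=p+1+\ln M$. Then every subspace $U'\subseteq V$ of dimension at least $T+23040\Lambda T$ contains a unit vector $u$ with*
$$u^T(\psi(w)-y)\le1+\frac{\|w\|^2}{60T}\qquad\forall(y,w)\in\textstyle\bigcup_j\mathcal C_j.\tag{7}$$

**Proof.** Let $h(x)=\psi(w)-y$. By (4),
$$\|h(x)-h(x')\|\le2\|w-w'\|\qquad\forall x,x'\in\mathcal C_j.\tag{8}$$
Choose $\bar x^j=(\bar y^j,\bar w^j)\in\mathcal C_j$ minimizing $\|w\|$. The vectors of $U'$ orthogonal to every $h(\bar x^j)$ form a subspace of dimension $\nu\ge23040\Lambda T$. Let $\gamma$ be a standard Gaussian vector in this subspace, and let $\gamma^j$ be independent standard Gaussian vectors in $W$. Set $\lambda=\sqrt\nu/(120T)$. For $x\in\mathcal C_j$, define
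$$X_{j,x}=\gamma^T(h(x)-h(\bar x^j))-\lambda\|w\|^2,\qquad Y_{j,x}=\sqrt8\,(\gamma^j)^T(w-\bar w^j)-\lambda\|w\|^2.$$
Adjoin one index at which $X=Y=0$.

The means agree. The variance condition follows directly from (8) for two indices with the same $j$, and for pairs involving the adjoined index. For $j\ne j'$, (8) gives
$${\rm Var}(X_{j,x}-X_{j',x'})\le8\|w-\bar w^j\|^2+8\|w'-\bar w^{j'}\|^2={\rm Var}(Y_{j,x}-Y_{j',x'}).$$
Applying the Sudakov-Fernique inequality to finite subsets of a countable dense index set, and using monotone convergence, we obtain $\mathbb E\sup X\le\mathbb E\sup Y$.

As $x$ ranges over one affine set in $\mathcal C_j$, the vector $w-\bar w^j$ stays in a subspace $E$ of dimension at most $p+1$, and its norm is at most $2\|w\|$. On this set,
$$Y_{j,x}\le2\sqrt8\,\|\Pi_E\gamma^j\|\,\|w\|-\lambda\|w\|^2\le8\|\Pi_E\gamma^j\|^2/\lambda.$$
Since $\mathbb E\exp(\|\Pi_E\gamma^j\|^2/4)\le2^{(p+1)/2}$, Jensen's inequality yields
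$$\mathbb E\sup X\le\frac{32}\lambda\ln\left(M2^{(p+1)/2}\right)\le\frac{32\Lambda}\lambda.$$
As $\sup X\ge0$, Markov's inequality shows that $\sup X>96\Lambda/\lambda$ has probability at most $1/3$. By Chebyshev's inequality, $\|\gamma\|<\sqrt\nu/2$ has probability at most $32/(9\nu)<1/3$. Fix $\gamma$ outside both events and let $u=\gamma/\|\gamma\|$. Since $\gamma^Th(\bar x^j)=0$,
$$u^Th(x)\le\frac2{\sqrt\nu}\left(\frac{96\Lambda}\lambda+\lambda\|w\|^2\right)=\frac{23040\Lambda T}\nu+\frac{\|w\|^2}{60T}.$$
This proves (7). ∎

We now construct the hard function, with $b=0$, $x^0=0$ and a convenient scaling.

**Proposition 5.1** *Let $T\ge4$ be an integer and let $U\subseteq V$ be a subspace with*
$$\dim U\ge24000\,(p+1+\ln(KT))\,T.\tag{9}$$
*Consider any deterministic $(\ell,p)$-method that stops within $KT/4$ iterations. There exist a convex $g:Z\to[0,\infty)$ with 72-Lipschitz gradient and a vector $v\in U$ with $\|v\|\le30T^{3/2}$ such that, when the method is applied to $g$,*
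$$g(0)\le30T,\qquad g(x^{\rm out})\ge15T-\tfrac12,\qquad g(x)\le\tfrac32\quad\forall x\in V\text{ with }\Pi_Ux=v.\tag{10}$$

**Proof.** We run the method and form clusters by Lemma 3.3. When it stops, we treat $\{x^{\rm out}\}$ as one more cluster. There are at most $2+T/2\le T$ clusters in all. Put $\phi_0\equiv1$ and $\beta_t=15(2T-t)$.

Suppose that the $t$th cluster has just been opened, and take a point $a^t$ in its first set. By (4), any two points of $a^t+\Sigma_K$ satisfy $\|y-y'\|\le\|w-w'\|$. So this set is the graph of a 1-Lipschitz map from a subset of $W$ into $V$. By Kirszbraun's theorem [13], the map extends to a 1-Lipschitz $\psi_t:W\to V$.

Apply Lemma 5.1 to $\psi_t$ and the first $t-1$ clusters as they now stand, with $M=KT$. Take for $U'$ the vectors of $U$ orthogonal to $u^1,\dots,u^{t-1}$ and $\psi_t(0)$; its dimension is sufficient by (9). Call the resulting unit vector $u^t$, and define
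$$\chi_t(x)=\beta_t+(u^t)^T(\psi_t(w)-y),\qquad\phi_t=\max\{\phi_{t-1},\chi_t\}.$$
These functions are admissible, and
$$\chi_t=\beta_t\quad\text{on }a^t+\Sigma_K.\tag{11}$$
By Lemma 3.3(a), (11) covers all present and future sets of the $t$th cluster. Until the next cluster is opened, we answer the method using $g[\phi_t]$.

We claim that $g[\phi_t]=g[\phi_{t-1}]$ near every point $x$ answered before the $t$th cluster was opened. Such a point lies in a cluster $j<t$. There are two cases.

Case (i) $\|w\|^2\le60T$: By (7) and (11),
$$\chi_t(x)\le\beta_t+2\le\beta_j-13=\chi_j(x)-13\le\phi_{t-1}(x)-13.$$

Case (ii) $\|w\|^2>60T$: By (7),
$$\chi_t(x)\le30T-14+\tfrac12\|w\|^2\le\|w\|^2-13.$$

In both cases (6) holds, so Lemma 4.1(c) proves the claim.

Let $T'\le T$ be the final number of clusters, and let $g=g[\phi_{T'}]$. By the claim, $g$ agrees with every answer given. Since the method is deterministic, the constructed run is its run on $g$.

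It remains to verify (10), using Lemma 4.1(b). We have $g(0)=g[\phi_1](0)\le\beta_1+1/2\le30T$. By (11), $g(x^{\rm out})\ge\beta_{T'}-1/2\ge15T-1/2$. Finally, let $v=30T\sum_{t\le T'}u^t$. The $u^t$ are orthonormal, so $\|v\|\le30T^{3/2}$. If $x\in V$ and $\Pi_Ux=v$, then $(u^t)^T\psi_t(0)=0$ gives $\chi_t(x)=\beta_t-30T<0$ for all $t$. Hence $\phi_{T'}(x)=1$ and $g(x)\le3/2$. ∎

The following theorem is the main result of the paper.

**Theorem 5.1** *There is an absolute constant $c>0$ with the following property. Suppose C1 or C2 holds, with $0\le p\le s\le cN$. Let $Ax^0=b$, $L,R>0$ and $0<\epsilon\le cLR^2$. Consider any deterministic $(\ell,p)$-method that stops within*
$$c\,\frac Ns\min\left\{\sqrt{\frac{LR^2}\epsilon},\ \frac N{p+\ln N}\right\}\tag{12}$$
*iterations.*

*(a) If $P\equiv0$, then its output fails to be $\epsilon$-optimal for some strongly convex $f$ satisfying (2) and $r^0\le R^2$.*

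*(b) If C1 holds and $P$ is the indicator function of the cube with center $x^0$ and side $R/\sqrt n$, then its output fails to be $\epsilon$-optimal for some convex $f$ satisfying (2).*

**Proof.** Let $\Gamma$ be the minimum in (12), and let $T=\lfloor c_1\Gamma\rfloor$ for a small absolute constant $c_1$. We choose $c$ after $c_1$. Since $N\ge1/c$, we have $\Gamma\to\infty$ uniformly as $c\to0$. So for small $c$ we have $K\ge1$ and $T\ge4$, and (12) is at most $KT/4$.

Take $U=V$ in (a), and take $U$ from Lemma 3.2 in (b). Then $\dim U\ge N/256$, while $KT\le N^2$ gives $p+1+\ln(KT)\le3(p+\ln N)$. Thus (9) holds for small $c_1$.

Translating and scaling $x$, and scaling $f$, map $(\ell,p)$-methods to $(\ell,p)$-methods. We first work with $x^0=0$, $b=0$, Lipschitz constant $73$, and a radius $R_0=O(T^{3/2})$ that does not depend on the method. We show that the error can be made at least $9T$.

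(a) Let $\mu=1/(90T^2)$ and
$$f(x)=g(\Pi_Zx)+\tfrac\mu2\|x\|^2.$$
Answers about $f$ are computable from answers about $g$, so Proposition 5.1 applies to the method. By (10), $f(v)\le5T+3/2$, whence
$$F(x^{\rm out})-\min F\ge10T-2\ge9T.$$
Also $F(0)-\min F\le30T$. Strong convexity then gives $r^0\le60T/\mu=5400T^3$, which we take as $R_0^2$.

(b) Let $f(x)=g(\Pi_Zx)$. By Lemma 3.2, for a suitable $R_0=O(T^{3/2})$, the centered cube of side $R_0/\sqrt n$ contains a point $x\in V$ with $\Pi_Ux=v$. By (10), $F(x^{\rm out})-\min F\ge15T-2\ge9T$.

Now scale distances by $R/R_0$ and values by $LR^2/(73R_0^2)$. The Lipschitz constant becomes $L$, and the error becomes $\Omega(LR^2/T^2)$. Since $T^2\le c_1^2LR^2/\epsilon$, this exceeds $\epsilon$ for small $c_1$. ∎

The function in (a) has condition number at most $6570T^2$, and at least $3/10$ of its initial gap remains after $KT/4$ iterations. So, within the range of the theorem, even a constant-factor reduction for strongly convex $f$ costs order $N/s$ times the square root of the condition number.

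## 6 Complexity analysis when the method is randomized

The pieces in Section 5 depend on the points chosen by the method, so that argument does not cover randomization. In this section we use linear pieces with wider spacing, adapting the argument for local oracles in [7].

**Theorem 6.1** *There is an absolute constant $c>0$ with the following property. Suppose C1 or C2 holds, $s\le cN$, $P\equiv0$, $Ax^0=b$, $L,R>0$ and $0<\epsilon\le cLR^2$. For any randomized $(\ell,0)$-method that stops within*
$$c\,\frac Ns\min\left\{\frac{LR^2}\epsilon,\ \frac N{\ln N}\right\}^{1/3}$$
*iterations, there is a strongly convex $f$ satisfying (2) and $r^0\le R^2$ for which the output is $\epsilon$-optimal with probability at most $1/2$.*

**Proof.** Let $T=\lfloor c_1\min\{LR^2/\epsilon,N/\ln N\}^{1/3}\rfloor$. As before, we may assume that $x^0=0$, $b=0$, $T\ge4$, and that there are $k\le KT/4$ iterations. We count $x^0$ and $x^{\rm out}$ as queries, the latter in its own cluster. Set
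$$\rho=16T,\qquad B=8\rho,\qquad\Delta=8BT^{3/2},\qquad\theta=\rho/\Delta=1/(64T^{3/2}),$$
so that $\rho^2=2BT$. Draw uniformly random orthonormal $u^1,\dots,u^T\in V$. Let $\beta_t=B(2T-t)$ and
$$\chi_0(x)=\max\{1,\|y\|-\Delta/4\},\qquad\chi_t(x)=\beta_t-(u^t)^Ty\ \ (t\ge1),\qquad\phi_t=\max_{0\le j\le t}\chi_j.$$
The instance is $f(x)=g[\phi_T](\Pi_Zx)+\frac\mu2\|x\|^2$, with $\mu=1/(8BT^2)$.

Call a query *near* if $\|y\|\le\Delta$ and $\|w\|\le\rho$. Fix the seed and simulate the method with a counter, initially $0$, which increases by one at the first near query of each cluster. Answer each query with $\phi_t$ in place of $\phi_T$, where $t\le T$ is the updated counter. Let $\mathcal E$ be the event that every simulated query satisfies $|(u^r)^Ty|\le\theta\|y\|$ for all $r$ exceeding the counter just before that query.

Whether the counter is below $r$ just before the $i$th query, and if so the query itself, depend only on $u^1,\dots,u^{r-1}$. Given these, $u^r$ is uniform on the unit sphere of a subspace of dimension at least $\dim V-T$. In dimension $\nu$, a spherical cap at height $\theta$ has measure at most $e^{-\nu\theta^2/2}$ [4, Lemma 2.2]. Hence $\mathcal E$ fails with probability at most
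$$2(k+2)T\exp\left(-\theta^2(\dim V-T)/2\right),$$
which is at most $1/2$ for small $c_1$.

Assume $\mathcal E$. Consider a query $x$ with updated counter $t$, and any $r>t$.

Case (i) $\|y\|>\Delta$: Then $\chi_0(x)\ge3\|y\|/4$, while $\chi_r(x)\le2BT+\theta\|y\|\le\|y\|/4\le\chi_0(x)-13$.

Case (ii) $\|y\|\le\Delta$ and $\|w\|>\rho$: Then $\chi_r(x)\le2BT-B+\rho\le\|w\|^2-13$.

Case (iii) $x$ is near: The first near query $x'$ of its cluster raised the counter to some $j\le t$, so $|(u^j)^Ty'|\le\rho$. By (4), $\|y-y'\|\le\|w-w'\|\le2\rho$. Thus $\chi_j(x)\ge\beta_j-3\rho$, while $\chi_r(x)\le\beta_r+\rho\le\beta_j-7\rho\le\chi_j(x)-13$.

By Lemma 4.1(c), $g[\phi_T]=g[\phi_t]$ near $x$. So on $\mathcal E$ the simulation is the actual run.

At the output, the three cases give respectively $\chi_0\ge3\Delta/4$, $\|w\|^2\ge2BT$, and $\chi_j\ge BT-3\rho$. Lemma 4.1(b) then yields $f(x^{\rm out})\ge BT/2$. The point $v=2BT\sum_tu^t$ has norm $\Delta/4$ and $\phi_T(v)=1$, so $f(v)\le3/2+BT/4$. The error on $\mathcal E$ is therefore at least $BT/8=16T^2$.

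For every draw, $f(0)\le2BT$ and $f\ge0$, so $r^0\le4BT/\mu=O(T^5)$. After rescaling, the error on $\mathcal E$ is $\Omega(LR^2/T^3)$, which exceeds $\epsilon$ for small $c_1$. Averaging over the seed and then fixing $u^1,\dots,u^T$ completes the proof. ∎

## 7 Attaining the deterministic bound

In this section we show that Theorem 5.1 is sharp, by moving between the points of an accelerated method in feasible block steps. The following lemma uses a count of fractional components similar to that of Grinberg and Sevastyanov [10].

**Lemma 7.1** *Any $x,x'\in{\rm dom}\,Q$ are joined by at most $\lceil N/(\ell-m)\rceil$ steps in ${\rm dom}\,Q$, each changing at most $\ell$ coordinates.*

**Proof.** Let $d=x'-x$ have support $\mathcal I$. If $|\mathcal I|\le\ell$, one step suffices. Otherwise consider the polytope
$$\Big\{\lambda\in[0,1]^{\mathcal I}\ \Big|\ \sum_{j\in\mathcal I}\lambda_jd_jA_j=0\Big\},$$
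where $A_j$ is the $j$th column of $A$. The zero and all-ones vectors are vertices, so a path of edges joins them. Let $\lambda'$ be the first vertex on this path with at least $\ell-m$ components equal to $1$, and let $\lambda$ be its predecessor.

The midpoint of $\lambda$ and $\lambda'$ lies in the relative interior of an edge, so at most $m+1$ of its components are fractional. Its components equal to $1$ also equal $1$ in $\lambda$, so there are at most $\ell-m-1$ of them. Hence the midpoint, and with it $\lambda'$, has at most $\ell$ nonzeros.

Replace $x_j$ by $x_j+\lambda'_jd_j$ for $j\in\mathcal I$. This preserves $Ax=b$. It also preserves $P(x)<\infty$, because each new coordinate lies between $x_j$ and $x'_j$. The support of $x'-x$ shrinks by at least $\ell-m$. After at most $\lceil(n-\ell)/(\ell-m)\rceil$ such steps, one more step reaches $x'$. ∎

**Theorem 7.1** *For any $A$, any $\ell>m$ and any separable $P$, there is a deterministic $(\ell,0)$-method that stays in ${\rm dom}\,Q$ and reaches an $\epsilon$-optimal point within*
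$$\left\lceil\frac N{\ell-m}\right\rceil\left\lceil\sqrt{\frac{2LR^2}\epsilon}\right\rceil$$
*iterations, whenever $f$ is convex, (2) holds and ${\rm dist}(x^0,\bar X)\le R$.*

**Proof.** The accelerated proximal gradient method of Auslender and Teboulle, in the composite form given by Tseng [25], evaluates $\nabla f$ only in ${\rm dom}\,Q$, starting at $x^0$. After $T$ evaluations it produces a point of ${\rm dom}\,Q$ with error at most $2LR^2/(T+1)^2$. Take $T=\lceil\sqrt{2LR^2/\epsilon}\rceil$, and connect the successive evaluation points and the final point by Lemma 7.1. ∎

Combining Theorems 5.1 and 7.1 gives the following.

**Corollary 7.1** *Let $c$ be as in Theorem 5.1, and suppose $1/c\le LR^2/\epsilon\le(N/\ln N)^2$. Consider the least number of iterations within which a deterministic $(\ell,1)$-method can guarantee $\epsilon$-optimality for all convex $f$ satisfying (2) and $r^0\le R^2$.*

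*(a) If $\ell-m\le cN$, then the largest value of this number over $A,b,P,x^0$ is $\Theta\big(\frac{n-m}{\ell-m}\sqrt{LR^2/\epsilon}\big)$.*

*(b) If $m=1$, $\ell=2\le cN$, and $P$ is the indicator function of a cube of side $\delta=R/\sqrt n$ centered at $x^0$, then for every nonzero $A$ this number is $\Theta(n^{3/2}\delta\sqrt{L/\epsilon})$.*

Part (b) is to be compared with the $O(n^2\delta^2L_2/\epsilon)$ term in [26]. Some restriction on $\epsilon$ is necessary. When $P\equiv0$, the center-of-gravity method [19] uses $O(N\ln(LR^2/\epsilon))$ gradients. By Lemma 7.1, under C2 and with $P\equiv0$, the bound (3) is therefore sharp up to logarithmic factors for smaller $\epsilon$ as well.

## 8 Conclusions and Extensions

In the range of Corollary 7.1, the worst-case complexity of deterministic block methods is the number of gradients needed by an unrestricted method times the number of block steps needed to join two feasible points. No selection rule, stepsize rule or use of memory can improve the bound of Tseng and Yun beyond this product.

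Several questions remain. We have not closed the gap between the exponents $1/3$ and $1/2$ for randomized methods. Can randomization help? Our upper bound uses $L$ and a different method, so it does not determine the sharp rate of the CGD method itself in terms of $L_\ell$. The matrices in C2 are badly scaled. Does the factor $N/(\ell-m)$ persist for well-scaled matrices when $\ell-m$ is much smaller than $\ell$? Finally, our hard functions are necessarily nonquadratic, so a comparable lower bound for support vector machine training would have to restrict computation as well as information.

## References

[1] J. Acharya, C. L. Canonne, P. Mayekar, and H. Tyagi, Information-constrained optimization: can adaptive processing of gradients help?, arXiv:2104.00979, 2021.

[2] R. J. Adler and J. E. Taylor, *Random Fields and Geometry*, Springer, 2007.

[3] Y. Arjevani and O. Shamir, Dimension-free iteration complexity of finite sum optimization problems, arXiv:1606.09333, 2016.

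[4] K. Ball, An elementary introduction to modern convex geometry, in *Flavors of Geometry*, Cambridge University Press, 1997.

[5] M. Blanchard, J. Zhang, and P. Jaillet, Quadratic memory is necessary for optimal query complexity in convex optimization: center-of-mass is Pareto-optimal, COLT, 2023.

[6] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford, Complexity of highly parallel non-smooth convex optimization, arXiv:1906.10655, 2019.

[7] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian, Acceleration with a ball optimization oracle, arXiv:2003.08078, 2020.

[8] A. Cohen, R. DeVore, G. Petrova, and P. Wojtaszczyk, Optimal stable nonlinear approximation, *Found. Comput. Math.* 22 (2022).

[9] S. Dasgupta and A. Gupta, An elementary proof of a theorem of Johnson and Lindenstrauss, *Random Structures Algorithms* 22 (2003), 60–65.

[10] V. S. Grinberg and S. V. Sevastyanov, Value of the Steinitz constant, *Funct. Anal. Appl.* 14 (1980), 125–126.

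[11] C. Guzmán and A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, *J. Complexity* 31 (2015), 1–14.

[12] B. S. Kashin, Diameters of some finite-dimensional sets and classes of smooth functions, *Izv. Akad. Nauk SSSR Ser. Mat.* 41 (1977), 334–351.

[13] M. D. Kirszbraun, Über die zusammenziehende und Lipschitzsche Transformationen, *Fund. Math.* 22 (1934), 77–108.

[14] J.-M. Lasry and P.-L. Lions, A remark on regularization in Hilbert spaces, *Israel J. Math.* 55 (1986), 257–266.

[15] Y. T. Lee and A. Sidford, Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems, arXiv:1305.1922, 2013.

[16] M. Li and P. Grigas, Direct spectral acceleration of first-order methods for saddle point problems with bilinear coupling, arXiv:2602.23727, 2026.

[17] A. Marsden, V. Sharan, A. Sidford, and G. Valiant, Efficient convex optimization requires superlinear memory, arXiv:2203.15260, 2022.

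[18] A. Nemirovski, On parallel complexity of nonsmooth convex optimization, *J. Complexity* 10 (1994), 451–463.

[19] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[20] M. Obozov and A. Gasnikov, Optimal oracle complexity across all dimensions with quadratic work per iteration, arXiv:2612.37288, 2026.

[21] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge University Press, 1989.

[22] A. V. Ramesh, A. Mishkin, M. Schmidt, Y. Zhou, J. W. Lavington, and J. She, Analyzing and improving greedy 2-coordinate updates for equality-constrained optimization via steepest descent in the 1-norm, arXiv:2307.01169, 2023.

[23] S. U. Stich, A. Raj, and M. Jaggi, Approximate steepest coordinate descent, arXiv:1706.08427, 2017.

[24] R. Sun and Y. Ye, Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version, arXiv:1604.07130, 2016.

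[25] P. Tseng, Approximation accuracy, gradient methods, and error bound for structured convex optimization, *Math. Program.* 125 (2010), 263–295.

[26] P. Tseng and S. Yun, Block-coordinate gradient descent method for linearly constrained nonsmooth separable optimization, *J. Optim. Theory Appl.* 140 (2009), 513–535.

[27] J. D. Vaaler, A geometric inequality with applications to linear forms, *Pacific J. Math.* 83 (1979), 543–553.
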